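\documentclass[aps,prb,preprint,tightenlines,eqsecnum]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A short proof of universal parametric correlations\\
in the bulk of Dyson's Brownian-motion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the formulas of Beenakker and Rejaei for the
parametric density and current correlations in Dyson's Brownian-motion model.
It applies to any $\beta\geq 1$ and any twice continuously differentiable
confining potential (subject to mild growth conditions), at a point where the
limiting density of states is continuous and positive. The number of levels
tends to infinity at fixed level spacing, and the correlators are broadened
over many spacings. One integration by parts yields the size of the
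fluctuations, their decay, and their static covariance. The only input from
random-matrix theory is the existence of a limiting density. The universal tail
$-2/(\pi^{2}\beta X^{2})$ of the current correlator is also proved without
broadening, for every subsequential limit. For the density correlator the
broadening cannot be omitted, as the exact solution of the Gaussian unitary
ensemble shows.
\end{abstract}
\maketitle

\section{Introduction}
\label{intro}

The subject of this paper is the way in which the energy levels $E_{i}(X)$ of a
chaotic system lose the memory of their positions when a parameter $X$ is
varied. Two functions describe this process. The first, $S(E,X)$, correlates
the level density $\sum_{i}\delta(E-E_{i})$ at two points separated by $E$ in
energy and by $X$ in the parameter. The second, $C(E,X)$, does the same for the
current density $\sum_{i}(dE_{i}/dX)\,\delta(E-E_{i})$. For a disordered metal,
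Szafer, Simons, and Altshuler \cite{Sza93,Sim93} found the large-$X$ law
\begin{equation}
C(0,X)=-\frac{2}{\pi^{2}\beta X^{2}},\label{C0}
\end{equation}
in which nothing remains of the sample but its symmetry index $\beta$.

Beenakker and Rejaei \cite{Bee93,Bee94} explained this law by means of Dyson's
Brownian-motion model \cite{Dys62}. Their main result is that, for a large
number $N$ of levels and on scales above the level spacing
$\Delta=1/\rho_{0}$,
\begin{equation}
S(E,X)=\frac{1}{2\pi^{2}\beta}\frac{\partial^{2}}{\partial E^{2}}
\ln(E^{2}+\xi^{4}),\qquad
C(E,X)=\frac{1}{2\pi^{2}\beta}\frac{\partial^{2}}{\partial X^{2}}
\ln(E^{2}+\xi^{4}),\label{BR}
\end{equation}
whatever the confining potential. Here $\xi^{2}=\pi\rho_{0}X^{2}/\gamma$, with
$\gamma$ the friction coefficient of the model. Their derivation closes a
hierarchy of evolution equations by an approximation, linearizes the outcome,
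and takes the correlator at $X=0$ from the literature. The errors are estimated
but not bounded.

Rigorous treatments of related problems are numerous. Spohn obtained the
equilibrium fluctuations on the line for $\beta=2$, and on a ring without a
potential for general $\beta$ \cite{Spo87}. Confined systems have been treated
on the scale of the whole spectrum \cite{Isr01}, and on shorter scales by Duits
and Johansson ($\beta=2$) \cite{Dui13} and by Huang and Landon \cite{Hua19}.
The latter follow the stochastic equation of the resolvent along complex
characteristics, after proving a rigidity estimate for the entire trajectory.
The same characteristics underlie a recent hydrodynamic calculation
\cite{Mal25}. The static correlator on short scales has proofs of its own,
which rest on optimal rigidity \cite{Bek16} or on a bootstrap over scales
\cite{Pei22}. The shortest rigorous route to Eq.\ (\ref{BR}) for a general
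potential that we know of would combine the characteristics with the local law
of Bourgade, Mody, and Pain \cite{Bou22}, which holds for analytic potentials
whose spectrum fills one interval.

Here we prove Eq.\ (\ref{BR}), for broadened correlators in the bulk of the
spectrum, without quoting any of these results. The proof uses no stochastic
calculus, no induction over scales, and no prior knowledge of the static
correlator. It consists of one identity and a ten-line estimate of a fourth
moment.

The ingredients have a history. The identity is the loop equation
\cite{Joh98}. That it bounds the moments of the resolvent was discovered in
Ref.\ \cite{Bou22}, and developed on the microscopic scale in Refs.\
\cite{Bou26a,Bou26b}. The use of linear statistics as approximate
eigenfunctions of Dyson's generator, in order to find their static covariance,
is familiar from Stein's method \cite{Lam19}. Our simplification comes from
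three observations. First, the imaginary part of the loop equation, taken with
a suitable weight, is exactly the moment to be bounded, so no stability
analysis of a quadratic equation is needed. Second, when $N\to\infty$ at fixed
$\Delta$, which is the limit of Ref.\ \cite{Bee94}, the law of large numbers
suffices to eliminate the potential. Third, the equilibrium evolution contracts
the mean-square norm, so an estimate at a single time controls all times. The
works cited above prove more in other directions (Gaussian statistics, spectral
edges, non-equilibrium initial data), which we do not pursue.

We proceed as follows. Sections \ref{brownian} and \ref{correlation} define the
model and the correlators. The theorem is stated and proved in Sec.\
\ref{asymptotic}, with one routine limit left to the Appendix. Section
\ref{exact} recovers the exact solution of the Gaussian unitary ensemble, and
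Sec.\ \ref{multiple} treats several parameters. In Sec.\ \ref{microscopic} we
return to the microscopic theory.

\section{Brownian-motion model}
\label{brownian}

Let $\beta\geq 1$. In equilibrium the levels have the distribution
\begin{equation}
P_{\rm eq}=Z^{-1}\prod_{i<j}|E_{i}-E_{j}|^{\beta}
\prod_{i=1}^{N}\ee^{-\beta V(E_{i})},\qquad V(E)=Nv(E/N).\label{Peq}
\end{equation}
This scaling of $V$ keeps the level spacing finite as $N\to\infty$. We take
$v\in C^{2}(\mathbb{R})$, and require for large $|x|$ that
\begin{equation}
v(x)\geq(1+\epsilon_{0})\ln|x|,\qquad |v'(x)|\leq\ee^{Kv(x)},\label{growth}
\end{equation}
with some $\epsilon_{0},K>0$. Averages over $P_{\rm eq}$ are written
$\langle F\rangle$. We set $\delta F=F-\langle F\rangle$,
$\|F\|_{p}=\langle|F|^{p}\rangle^{1/p}$, and $\|F\|=\|F\|_{2}$.

We quote one fact from random-matrix theory, the law of large numbers (Ref.\
\cite{And10}, Theorem 2.6.1 and Lemma 2.6.2): The measure
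$\mu_{N}=N^{-1}\sum_{i}\delta_{E_{i}/N}$ converges weakly, in probability, to a
non-random probability measure $\mu$ of compact support. We place the origin of
energy in the bulk. By this we mean that $\mu$ has a continuous density near
$0$, whose value at $0$ is $\rho_{0}=1/\Delta>0$. The potential need not be
convex, and the support of $\mu$ need not be connected.

Dyson's Fokker-Planck equation is
\begin{equation}
\gamma\frac{\partial P}{\partial\tau}=\frac{1}{\beta}\sum_{i}\partial_{i}
\left(P_{\rm eq}\,\partial_{i}\frac{P}{P_{\rm eq}}\right),\qquad
\partial_{i}=\frac{\partial}{\partial E_{i}},\label{FP}
\end{equation}
and, as in Ref.\ \cite{Bee94}, a parameter increment $X$ corresponds to the
time $\tau=X^{2}$. It is convenient to use the time variable and generator
\begin{equation}
t=\xi^{2}=\frac{\pi\rho_{0}X^{2}}{\gamma},\qquad
HG=-\frac{1}{\pi\rho_{0}\beta P_{\rm eq}}\sum_{i}\partial_{i}
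(P_{\rm eq}\,\partial_{i}G).\label{Hdef}
\end{equation}
The equilibrium correlator of two symmetric functions $F,G$ of the levels is
then $\langle F\,\ee^{-tH}G\rangle$. Integration by parts gives
\begin{equation}
\langle F\,HG\rangle=\frac{1}{\pi\rho_{0}\beta}\sum_{i}
\langle\partial_{i}F\,\partial_{i}G\rangle.\label{parts}
\end{equation}
There are no boundary terms at $E_{i}=E_{j}$, because $P_{\rm eq}$ vanishes
there.

To be precise, $H$ is the non-negative self-adjoint operator obtained by
closing the form (\ref{parts}) on smooth symmetric functions of compact
support. Hence
\begin{equation}
\|\ee^{-tH}F\|\leq\|F\|.\label{contract}
\end{equation}
A cutoff at infinity shows that a smooth symmetric $G$ belongs to the domain of
$H$ whenever $G$, its gradient, and the expression (\ref{Hdef}) are square
integrable. Equation (\ref{parts}) then holds for every smooth symmetric $F$
that is square integrable together with its gradient.

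\section{Correlation functions}
\label{correlation}

The density correlator is defined by its action on two test functions $a,b$:
\begin{equation}
S_{N}[a,b]=\langle\delta A\,\ee^{-tH}\delta B\rangle,\qquad
A=\sum_{i}a(E_{i}),\quad B=\sum_{i}b(E_{i}).\label{Sdef}
\end{equation}
If $\tilde a$ is a primitive of $a$, the current $\sum_{i}a(E_{i})\,dE_{i}/dX$
is the derivative of $\sum_{i}\tilde a(E_{i})$. Accordingly,
\begin{equation}
C_{N}[a,b]=-\frac{\partial^{2}}{\partial X^{2}}S_{N}[\tilde a,\tilde b].
\label{Cdef}
\end{equation}
This continuity relation is how $C$ is computed in Ref.\ \cite{Bee94}. Since
Brownian paths have no velocity, it serves as the definition.

With the convention $a(k)=\int dE\,\ee^{\ii kE}a(E)$, the Fourier transforms of
the functions (\ref{BR}) are
\begin{equation}
S(k,X)=\frac{|k|}{\pi\beta}\,\ee^{-t|k|},\qquad
C(k,X)=\frac{2\rho_{0}}{\beta\gamma}(1-2t|k|)\,\ee^{-t|k|}.\label{BRk}
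\end{equation}
Our task is to compare $S_{N}[a,b]$ and $C_{N}[a,b]$ with
\begin{equation}
S[a,b]=\int\frac{dk}{2\pi}\,a(-k)b(k)S(k,X),\qquad
C[a,b]=\int\frac{dk}{2\pi}\,a(-k)b(k)C(k,X).\label{target}
\end{equation}

We call a test function \emph{smooth} if it is a superposition of simple poles,
\begin{equation}
a(E)=\int d\nu(z)\,f_{z}(E),\qquad f_{z}(E)=\frac{1}{E-z},\qquad
\int\frac{d|\nu|(z)}{|\im z|^{4}}<\infty,\label{poles}
\end{equation}
with $\nu$ a complex measure on a bounded subset of
$\mathbb{C}\setminus\mathbb{R}$. The Lorentzian $1/[\pi(1+E^{2})]$ is an
example. So is every $a\in C^{5}$ of compact support \cite{Hel89}. Indeed, let
$a^{\sharp}(x+\ii y)=\chi(y)\sum_{n=0}^{4}a^{(n)}(x)(\ii y)^{n}/n!$, with a
cutoff $\chi$ equal to $1$ near $0$. Then $\bar\partial a^{\sharp}=O(y^{4})$,
and the Cauchy-Pompeiu formula is Eq.\ (\ref{poles}) with
$d\nu=\pi^{-1}\bar\partial a^{\sharp}\,dx\,dy$.

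Given smooth $a,b$ and a width $\lambda$, we insert into Eqs.\ (\ref{Sdef}),
(\ref{Cdef}), and (\ref{target}) the two functions
\begin{equation}
x\mapsto\frac{1}{\lambda}\,a\Bigl(\frac{x}{\lambda}\Bigr),\qquad
x\mapsto\frac{1}{\lambda}\,b\Bigl(\frac{x-E}{\lambda}\Bigr).\label{broad}
\end{equation}
The results are the \emph{broadened} correlators $S_{N}^{\lambda}$,
$C_{N}^{\lambda}$, $S^{\lambda}$, $C^{\lambda}$, all functions of $(E,X)$. The
unbroadened current correlator $C_{N}(0,X)$ is defined for $X\neq 0$ by Eq.\
(\ref{Cdef}) with $\tilde a=\tilde b=\frac12\sgn$, a primitive of the delta
function.

\section{Asymptotic solution}
\label{asymptotic}

\noindent\textbf{Theorem.} \emph{Let $\beta$, $v$, and $\rho_{0}$ be as in
Sec.\ \ref{brownian}.}

\emph{(i) For smooth $a,b$ there is a constant $M$, depending only on $a$ and
$b$, such that for all $E$, all $X$, and all $\lambda\geq\Delta$,}
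\begin{equation}
\limsup_{N\to\infty}|S_{N}^{\lambda}-S^{\lambda}|\leq
M\frac{\Delta}{\lambda^{3}},\qquad
\limsup_{N\to\infty}|C_{N}^{\lambda}-C^{\lambda}|\leq
M\frac{\lambda+\xi^{2}}{\gamma\lambda^{3}}.\label{main}
\end{equation}

\emph{(ii) Every sequence $N\to\infty$ has a subsequence along which
$C_{N}(0,X)$ converges for all $X\neq 0$. Every such limit $C_{\infty}$
satisfies}
\begin{equation}
\lim_{X\to\infty}X^{2}C_{\infty}(0,X)=-\frac{2}{\pi^{2}\beta}.\label{main2}
\end{equation}

\medskip
Part (i) is the precise form of Eq.\ (\ref{BR}). To see its range, put
$\Lambda=(E^{2}+\xi^{4})^{1/2}$, and measure $S$ and $C$ in their natural units
$\Lambda^{-2}$ and $\rho_{0}/\gamma\Lambda$. For
$\Delta\leq\lambda\leq\Lambda$, both errors (\ref{main}) are
$O(\Delta\Lambda^{2}/\lambda^{3})$. Lorentzian broadening multiplies Eq.\
(\ref{BRk}) by $\ee^{-2\lambda|k|}$, which changes Eq.\ (\ref{BR}) by
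$O(\lambda/\Lambda)$. With $\lambda=\Delta^{1/4}\Lambda^{3/4}$ the total error
is $O((\Delta/\Lambda)^{1/4})$. It is small if $|E|\gg\Delta$ or if
$X\gg\Delta\sqrt{\gamma}$, which are the two regimes of Ref.\ \cite{Bee94}.

In the proof we choose the unit of energy such that $\pi\rho_{0}=1$. The symbol
$O(\cdot)$ denotes a bound with an absolute constant, valid on any given
bounded set of the variables $z,w,t$ once $N$ is large enough.

\subsection{The identity}

For $z$ off the real axis we write $\eta=|\im z|$, $\sigma=\sgn\im z$, and
\begin{equation}
\ell(z)=\sum_{i}\ln(E_{i}-z),\qquad
g(z)=-\ell'(z)=\sum_{i}\frac{1}{E_{i}-z}.
\end{equation}
Symmetrization in $i,j$ shows that
$\sum_{i\neq j}(E_{i}-E_{j})^{-1}(E_{i}-z)^{-1}=\frac12(g'-g^{2})$. The
definition (\ref{Hdef}) therefore gives
\begin{equation}
2H\ell=g^{2}+\kappa g'+2v'(0)g+2h,\qquad
h(z)=\sum_{i}\frac{v'(E_{i}/N)-v'(0)}{E_{i}-z},\label{loop0}
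\end{equation}
where $\kappa=2/\beta-1$ satisfies $|\kappa|\leq 1$. We complete the square by
setting $u=g+v'(0)-\ii\sigma$ and $r=2h-v'(0)^{2}-1$:
\begin{equation}
2H\ell=u(u+2\ii\sigma)+\kappa u'+r.\label{loop}
\end{equation}

The sum $h$ is dominated by the distant levels, and so obeys the law of large
numbers. In the Appendix we check that, for each $D$,
\begin{equation}
\lim_{N\to\infty}\,\sup_{|z|\leq D}\eta\,\|r(z)\|_{4}=0.\label{rsmall}
\end{equation}
We may thus assume that $\|r\|_{4}\leq\min(\eta^{-1},\eta^{-2})$.

\subsection{Size of the fluctuations}

Since $u(z^{*})=u(z)^{*}$, it is enough to consider $\im z>0$. The key point is
that
\begin{equation}
Y\equiv\im(u+2\ii)=1+\im g\geq 1
\end{equation}
in every configuration of the levels. We multiply Eq.\ (\ref{loop}) by
$F=|u|^{2}u^{*}/Y$, which at fixed $N$ is bounded and has a bounded gradient.
The imaginary part of $Fu(u+2\ii)$ is exactly $|u|^{4}$. Averaging with the
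help of Eq.\ (\ref{parts}), and writing $d_{i}=|E_{i}-z|$, we find
\begin{equation}
\langle|u|^{4}\rangle\leq
\Bigl\langle|u|^{3}\,\frac{|u'|+|r|}{Y}\Bigr\rangle
+2\Bigl\langle\sum_{i}\frac{|\partial_{i}F|}{d_{i}}\Bigr\rangle.\label{fourth}
\end{equation}
Now $|u'|\leq\sum_{i}d_{i}^{-2}=\eta^{-1}\im g\leq Y/\eta$. It follows that
$\sum_{i}d_{i}^{-3}\leq Y/\eta^{2}$ and
$\sum_{i}d_{i}^{-4}\leq Y^{2}/\eta^{2}$. Because $|\partial_{i}u|=d_{i}^{-2}$
and $|\partial_{i}Y|\leq 2\eta d_{i}^{-3}$,
\begin{equation}
\sum_{i}\frac{|\partial_{i}F|}{d_{i}}\leq\sum_{i}\left(
\frac{3|u|^{2}}{Yd_{i}^{3}}+\frac{2\eta|u|^{3}}{Y^{2}d_{i}^{4}}\right)
\leq\frac{3|u|^{2}}{\eta^{2}}+\frac{2|u|^{3}}{\eta}.
\end{equation}
By H\"older's inequality, Eq.\ (\ref{fourth}) implies
$m^{4}\leq 6m^{3}+6m^{2}$ for $m=\eta\|u\|_{4}$. Hence
\begin{equation}
\|u(z)\|_{4}\leq 7/\eta.\label{ubound}
\end{equation}

This bound justifies the linearization of Eq.\ (\ref{loop}). By Cauchy's
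formula on a circle of radius $\eta/2$, a derivative with respect to $z$ costs
a factor $O(1/\eta)$ in norm. Thus $\|u'\|=O(\eta^{-2})$, and with
$R=\frac12(u^{2}+\kappa u'+r)$ we have
\begin{equation}
H\ell=\ii\sigma u+R,\qquad\|R\|=O(\eta^{-2}),\qquad\|R'\|=O(\eta^{-3}).
\label{linear}
\end{equation}

\subsection{Density and current correlators}

Let $\im z>0$. The derivative of Eq.\ (\ref{linear}) reads $Hu+\ii u'=-R'$, so
that
\begin{equation}
\frac{d}{ds}\,\ee^{-(t-s)H}u(z+\ii s)=-\ee^{-(t-s)H}R'(z+\ii s).
\end{equation}
We integrate over $0\leq s\leq t$ and use Eq.\ (\ref{contract}):
\begin{equation}
\|\ee^{-tH}u(z)-u(z+\ii t)\|=O(\eta^{-2}).\label{shift}
\end{equation}
To this accuracy the evolution merely moves the pole away from the real axis.

Next we take a second non-real point $w$. Let $\theta=1$ if $\im w<0$ and
$\theta=0$ otherwise. For the rest of this subsection
$\eta=\min(\im z,|\im w|)$. Define
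\begin{equation}
\Phi_{t}=\langle\ell(w)\,\ee^{-tH}H\ell(z)\rangle,\qquad
\varphi_{t}=\frac{2\ii\theta}{\beta(z-w+\ii t)}
=\frac{2\theta}{\beta}\int_{0}^{\infty}\!dk\,\ee^{\ii k(z-w)-kt}.
\label{Phidef}
\end{equation}
Equation (\ref{parts}) gives
\begin{equation}
\Phi_{0}=\frac{1}{\beta}\Bigl\langle\frac{g(z)-g(w)}{z-w}\Bigr\rangle
=\varphi_{0}+\frac{1}{\beta}\Bigl\langle\frac{u(z)-u(w)}{z-w}\Bigr\rangle
=\varphi_{0}+O(\eta^{-2}).\label{Phi0}
\end{equation}
For $\theta=1$ the last step uses $|z-w|\geq 2\eta$ and Eq.\ (\ref{ubound}).
For $\theta=0$ it uses the bound on $u'$ along the segment from $w$ to $z$.

We differentiate Eq.\ (\ref{Phi0}) with respect to $w$, again by Cauchy's
formula. Since $\langle H\ell\rangle=0$, the left-hand side becomes
$-\langle\delta u(w)\,H\ell(z)\rangle$. Substitution of Eq.\ (\ref{linear})
yields the static correlator,
\begin{equation}
\langle\delta u(w)\,u(z)\rangle=-\frac{2\theta}{\beta(z-w)^{2}}+O(\eta^{-3}).
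\end{equation}
By Eqs.\ (\ref{ubound}) and (\ref{shift}), the parametric correlator follows on
replacing $z$ by $z+\ii t$:
\begin{equation}
S_{N}[f_{w},f_{z}]=\langle\delta u(w)\,\ee^{-tH}u(z)\rangle
=-\partial_{t}\varphi_{t}+O(\eta^{-3}).\label{Spole}
\end{equation}

For the current correlator we need
$\partial_{t}\Phi_{t}=-\langle(H\ell(w))\,\ee^{-tH}H\ell(z)\rangle$. We insert
Eq.\ (\ref{linear}) for both factors, the first in its centered form
$H\ell=\ii\sigma\,\delta u+\delta R$. Then Eq.\ (\ref{Spole}) gives
\begin{equation}
\partial_{t}\Phi_{t}=\partial_{t}\varphi_{t}+O(\eta^{-3}+\eta^{-4}).
\label{Phidot}
\end{equation}
Integration from the initial value (\ref{Phi0}) determines $\Phi_{t}$. Since
$t=X^{2}/\gamma$, the definition (\ref{Cdef}) becomes
\begin{equation}
\tfrac12\gamma\,C_{N}[f_{w},f_{z}]=(1+2t\partial_{t})\Phi_{t}
=(1+2t\partial_{t})\varphi_{t}+O(\eta^{-2}+t\eta^{-3}+t\eta^{-4}).
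\label{Cpole}
\end{equation}

The product of Fourier transforms $f_{w}(-k)f_{z}(k)$ equals
$4\pi^{2}\theta\,\ee^{\ii k(z-w)}$ for $k>0$ and vanishes for $k<0$. Comparing
Eqs.\ (\ref{target}) and (\ref{Phidef}), we see that the leading terms of Eqs.\
(\ref{Spole}) and (\ref{Cpole}) are $S[f_{w},f_{z}]$ and
$\frac12\gamma\,C[f_{w},f_{z}]$. The case $\im z<0$ follows by complex
conjugation.

Finally, the functions (\ref{broad}) are $\int d\nu_{a}(w)\,f_{\lambda w}$ and
$\int d\nu_{b}(z)\,f_{E+\lambda z}$. We integrate Eqs.\ (\ref{Spole}) and
(\ref{Cpole}) against the two measures. In the error terms $\eta$ is multiplied
by $\lambda$, and the integrals converge by Eq.\ (\ref{poles}). On restoring
the unit of energy we obtain Eq.\ (\ref{main}). This proves part (i).

\subsection{The universal correlator without broadening}

Part (i) contains Eq.\ (\ref{C0}) in broadened form. To prove part (ii) we show
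that energy scales below the width $\lambda$ do not contribute at large $X$.
Let
\begin{equation}
J_{y}=\frac{1}{\pi}\sum_{i}\arctan\frac{E_{i}}{y},\qquad
J_{0}=\frac12\sum_{i}\sgn E_{i},\qquad\psi(s)=(2s-4s^{2})\ee^{-s}.
\end{equation}
According to Eq.\ (\ref{Cdef}), $\langle J_{y}\psi(tH)J_{y}\rangle$ equals
$X^{2}C_{N}(0,X)$ for $y=0$. For $y>0$ it equals $X^{2}C_{N}^{y}(0,X)$, with
Lorentzian broadening. We take $\lambda=t^{3/4}$ with $t$ large. Then part (i)
gives
\begin{equation}
\langle J_{\lambda}\psi(tH)J_{\lambda}\rangle=-\frac{2}{\pi^{2}\beta}
+O(t^{-1/4}).\label{Jlambda}
\end{equation}

We introduce the seminorm $[F]=\|\,|\psi(tH)|^{1/2}F\|$, which vanishes on
constants. From $|\psi(s)|=O(\ee^{-s/2})$ and Eqs.\ (\ref{ubound}) and
(\ref{shift}) we get $[u(\ii y)]=O(t^{-1}+y^{-2})$. Since
$\pi\partial_{y}J_{y}=-\re g(\ii y)$,
\begin{equation}
[J_{y}-J_{y'}]=O(y'/t+1/y),\qquad 0<y<y'.\label{Jdiff}
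\end{equation}
Equation (\ref{parts}) gives
$t\langle J_{t}HJ_{t}\rangle\leq\langle\im g(\ii t)\rangle=O(1)$ for $t\geq 1$.
As $|\psi(s)|=O(s)$, this implies $[J_{t}]=O(1)$, and hence
$[J_{\lambda}]=O(1)$.

Now fix $y\geq 1$. The inequality
$|\arctan(y/E)-yE/(E^{2}+y^{2})|\leq\pi y^{2}/(E^{2}+y^{2})$ shows that
$|J_{0}-J_{y}|\leq 2y|g(\ii y)|$. The spectral measures of $J_{0}-J_{y}$ with
respect to $H$ therefore have bounded mass as $N\to\infty$. By Helly's theorem
they converge vaguely to a finite measure, along a subsequence of the sequence
that defines $C_{\infty}$. Since $\psi$ vanishes both at $0$ and at $\infty$,
dominated convergence gives $\lim_{t}\lim_{N}[J_{0}-J_{y}]=0$. Together with
Eq.\ (\ref{Jdiff}), this yields
\begin{equation}
\limsup_{t\to\infty}\,\limsup_{N\to\infty}\,[J_{0}-J_{\lambda}]=O(1/y)
\end{equation}
along the subsequence. By the Schwarz inequality, replacing $J_{\lambda}$ by
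$J_{0}$ changes Eq.\ (\ref{Jlambda}) by $O(1/y)$ in the same limit. As $y$ is
arbitrary, Eq.\ (\ref{main2}) follows.

The existence of limits $C_{\infty}$ is also a consequence of Helly's theorem.
The spectral measure of $J_{0}$, weighted by $s/(1+s)$, has mass at most
$2\|J_{0}-J_{1}\|^{2}+2\langle J_{1}HJ_{1}\rangle$, which is bounded. The
function to be integrated against it, $\psi(ts)(1+s)/s$, is continuous on
$[0,\infty)$ and vanishes at infinity. This completes the proof of the theorem.

\section{Exact solution}
\label{exact}

For $\beta=2$ and $V=cE^{2}$, where $\pi\rho_{0}=2(cN)^{1/2}$, Beenakker and
Rejaei also found the density correlator on all scales. The theorem does not
depend on that result, but we need it to show that the broadening in part (i)
is essential. The argument below is their free-fermion calculation
\cite{Bee94,Sut72}, written without second quantization.

\subsection{Gaussian unitary ensemble}

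Let $\phi_{p}$, $p\geq 0$, be the normalized eigenfunctions of the oscillator
$\mathcal{H}=-(2\gamma)^{-1}\partial_{E}^{2}+2c^{2}E^{2}/\gamma$, whose
frequency is $\omega=2c/\gamma$. By Vandermonde's formula
$P_{\rm eq}=\Psi^{2}$, with $\Psi$ the Slater determinant of
$\phi_{0},\ldots,\phi_{N-1}$. If $U$ is the energy of $\Psi$, the product rule
gives
\begin{equation}
\Bigl(\sum_{i}\mathcal{H}_{i}-U\Bigr)(G\Psi)=\frac{\pi\rho_{0}}{\gamma}\,
\Psi HG.
\end{equation}
For $q<N\leq p$, let $\Psi_{qp}$ be the determinant with $\phi_{q}$ replaced by
$\phi_{p}$. The symmetric polynomials $\Psi_{qp}/\Psi$ are then orthonormal
eigenfunctions of $\ee^{-tH}$, with eigenvalues $\ee^{-(p-q)\omega X^{2}}$.

Multiplication by a linear statistic changes one orbital at a time. For bounded
$a$ we therefore have
$\delta A=\sum_{q<N\leq p}(\int a\,\phi_{p}\phi_{q})\,\Psi_{qp}/\Psi$. The form
(\ref{Sdef}) thus has the kernel
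\begin{equation}
S_{N}(E,E',X)=\sum_{q<N\leq p}\phi_{p}(E)\phi_{p}(E')\phi_{q}(E)\phi_{q}(E')\,
\ee^{-(p-q)\omega X^{2}}.\label{Sexact}
\end{equation}

\subsection{Large-$N$ limit}

We keep $cN$ and $X\neq 0$ fixed. Uniformly for $p\geq 1$ and $cE^{2}\leq 1$,
the Hermite functions satisfy \cite{Sze75}
\begin{equation}
\phi_{p}(E)=\Bigl(\frac{4c}{\pi^{2}p}\Bigr)^{1/4}
\left[\cos\bigl(2E\sqrt{cp}-\tfrac12p\pi\bigr)+O(p^{-1/2})\right].
\end{equation}
With $s=(p/N)^{1/2}$ this gives
\begin{equation}
\phi_{p}(E)\phi_{p}(E')=\frac{\rho_{0}}{2\sqrt{pN}}
\left[\cos\pi\rho_{0}s(E-E')+(-1)^{p}\cos\pi\rho_{0}s(E+E')+O(p^{-1/2})\right].
\end{equation}
In each of the two sums in Eq.\ (\ref{Sexact}), the error term contributes at
most of order $N^{-1/2}\ln N$. The first term gives a Riemann sum. The
alternating term drops out, because its even and odd parts are Riemann sums for
opposite integrals. The limit depends only on the energy difference, now called
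$E$:
\begin{equation}
S_{\infty}(E,X)=\rho_{0}^{2}\int_{0}^{1}\!ds\int_{1}^{\infty}\!ds'\,
\ee^{\frac12\pi\rho_{0}\xi^{2}(s^{2}-s'^{2})}
\cos(\pi\rho_{0}Es)\cos(\pi\rho_{0}Es').\label{Sinfty}
\end{equation}

Take $E=0$ and $\rho_{0}\xi^{2}\to\infty$. Each integral is dominated by its
endpoint at $1$ and contributes a factor $1/(\pi\rho_{0}\xi^{2})$. Hence
$S_{\infty}(0,X)\sim 1/(\pi^{2}\xi^{4})$, which is \emph{twice} the value in
Eq.\ (\ref{BR}). The excess is the familiar term that oscillates in $E$ with
period $\Delta$. The statement of Ref.\ \cite{Bee94} that the asymptotic $S$
applies at every $E$ when $X\gg\Delta\sqrt{\gamma}$ is therefore false if read
pointwise. It holds for the slowly varying test functions assumed in that
paper, and this is the form we have proved.

\section{Extension to multiple parameters}
\label{multiple}

For $d$ parameters $X_{\alpha}$, with friction coefficients $\gamma_{\alpha}$
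and times $\tau_{\alpha}=X_{\alpha}^{2}$, Ref.\ \cite{Bee94} replaces the
left-hand side of Eq.\ (\ref{FP}) by
$d^{-1}\sum_{\alpha}\gamma_{\alpha}\partial P/\partial\tau_{\alpha}$. Data at
the origin alone do not determine a solution of that equation. The one used
there, which we take as the definition of the model, is the evolution
$\ee^{-tH}$ with
\begin{equation}
t=\xi^{2}=\pi\rho_{0}\sum_{\alpha}X_{\alpha}^{2}/\gamma_{\alpha}.
\end{equation}
The first estimate (\ref{main}) therefore holds as it stands.

The current correlator $C_{\alpha\alpha'}$ is defined by Eq.\ (\ref{Cdef}) with
the mixed derivative $\partial_{\alpha}\partial_{\alpha'}$, where
$\partial_{\alpha}=\partial/\partial X_{\alpha}$. For two poles it equals
$(\partial_{\alpha}\partial_{\alpha'}t)\Phi_{t}
+(\partial_{\alpha}t)(\partial_{\alpha'}t)\partial_{t}\Phi_{t}$. Equations
(\ref{Phi0}) and (\ref{Phidot}) give the second estimate (\ref{main}), with
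$(\gamma_{\alpha}\gamma_{\alpha'})^{1/2}$ in place of $\gamma$ and with the
limiting function
\begin{equation}
C_{\alpha\alpha'}(E,\vec X)=\frac{1}{2\pi^{2}\beta}\,
\partial_{\alpha}\partial_{\alpha'}\ln(E^{2}+\xi^{4}).\label{Cmulti}
\end{equation}

\section{Comparison with microscopic theory}
\label{microscopic}

\subsection{Perturbation theory and sigma model}

The correspondence with disordered metals was established in Ref.\
\cite{Bee94}, by identifying $2/\beta\gamma$ with the mean-square level
velocity. Equations (\ref{BR}) and (\ref{Cmulti}) then coincide with
diagrammatic perturbation theory below the Thouless energy \cite{Sza93,Sim93},
and Eq.\ (\ref{Sinfty}) with the result of the non-linear sigma model
\cite{Sim93}. Our proof concerns the random-matrix side of this correspondence.
It does not derive the Brownian-motion model, or the rule $\tau=X^{2}$, from a
microscopic Hamiltonian.

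\subsection{Conclusion}

The asymptotic correlators of Beenakker and Rejaei follow from the identity
(\ref{loop}). Its imaginary part bounds the fluctuations, its derivative gives
their decay, and its average against the resolvent gives their covariance. The
potential enters only through a remainder that vanishes by the law of large
numbers, which is why the result is universal.

Our limit $N\to\infty$ is taken first, at fixed $E$, $X$, and $\lambda$. We
make no claim about scales that grow with $N$. Nor have we justified an
exchange of limits with an integral over all $X$, so the integrated correlator
of Ref.\ \cite{Bee94} is obtained here only as the integral of the asymptotic
formula.

\appendix*
\section{Derivation of Equation (\ref{rsmall})}

Put $x_{i}=E_{i}/N$. We first extend the law of large numbers to unbounded
functions, by a standard tail estimate (cf.\ Ref.\ \cite{Joh98}). The
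conditional density of $x_{1}$, given the other points, is proportional to
$\ee^{-\beta Nv(x)}\prod_{j>1}|x-x_{j}|^{\beta}$. We bound this from above by
means of $|x-x_{j}|\leq(1+|x|)(1+|x_{j}|)$. We bound its integral from below by
Jensen's inequality on $[0,1]$, using
$\int_{0}^{1}dx\,\ln|x-x_{j}|\geq\ln(1+|x_{j}|)-{\rm const}$. The factors
$1+|x_{j}|$ cancel, so the density of $x_{1}$ is at most
\begin{equation}
\bigl[{\rm const}\times(1+|x|)\,\ee^{-v(x)}\bigr]^{\beta N}.
\end{equation}
By Eq.\ (\ref{growth}), there is a $\delta>0$ such that this is less than
$\ee^{-\delta Nv(x)}$ outside a fixed interval, which we choose to contain the
support of $\mu$.

Let $f$ be continuous and bounded at infinity by a power of $\ee^{v}$. The
levels outside the interval contribute to $\int f\,d\mu_{N}$ a term whose
fourth moment is at most the integral of $|f|^{4}\ee^{-\delta Nv}$ over the
exterior. This tends to zero, and therefore
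\begin{equation}
\Bigl\|\int f\,d\mu_{N}-\int f\,d\mu\Bigr\|_{4}\to 0.\label{LLN}
\end{equation}
The same tail bound shows that $\ell$ and $H\ell$, and their derivatives with
respect to $z$, are square integrable for large $N$.

The function $Q(x)=[v'(x)-v'(0)]/x$ is of the type just considered, and
\begin{equation}
h(z)=\int d\mu_{N}(x)\,Q(x)\,\frac{Nx}{Nx-z}.\label{hQ}
\end{equation}
For $|z|\leq D$ and $N\geq nD$ we have
$\eta(1+n|x|)\leq\eta(2+|Nx-z|/D)\leq 3|Nx-z|$. Hence
\begin{equation}
\eta\,\Bigl|h(z)-\int Q\,d\mu_{N}\Bigr|\leq
3D\int d\mu_{N}(x)\,\frac{|Q(x)|}{1+n|x|}.
\end{equation}
Let $N\to\infty$ and then $n\to\infty$. Since $\mu$ has no atom at $0$, Eq.\
(\ref{LLN}) shows that $\sup_{|z|\leq D}\eta\|h(z)-h_{0}\|_{4}\to 0$, where
$h_{0}=\int Q\,d\mu$.

To identify $h_{0}$ we average Eq.\ (\ref{loop0}) at $z=\ii N\epsilon$, with
$\epsilon>0$ fixed. The left-hand side averages to zero, and
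$|g'|\leq 1/N\epsilon^{2}$. By Eqs.\ (\ref{LLN}) and (\ref{hQ}), the limit
$N\to\infty$ gives
\begin{equation}
[g_{\epsilon}+v'(0)]^{2}=v'(0)^{2}-2\int d\mu(x)\,
\frac{xQ(x)}{x-\ii\epsilon},\qquad
g_{\epsilon}=\int\frac{d\mu(x)}{x-\ii\epsilon}.
\end{equation}
As $\epsilon\to 0$, the right-hand side tends to the real number
$v'(0)^{2}-2h_{0}$, while $\im g_{\epsilon}\to\pi\rho_{0}=1$. The imaginary
part of the equation then forces $g_{\epsilon}+v'(0)\to\ii$. Thus
$2h_{0}=v'(0)^{2}+1$ and $r=2(h-h_{0})$, which proves Eq.\ (\ref{rsmall}).

\end{document}
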